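\documentclass[DIV=13]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\setr}{\mathbb{R}}
\newcommand{\ks}{\psi^*_\delta}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\defi}{def}
\DeclareMathOperator{\rk}{rank}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cla}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\title{The Query Complexity of Testing Nearest Neighbor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed graph on $n$ points in $\setr^\delta$ is a $k$-nearest neighborhood ($k$-NN) graph if every point has edges to its $k$ nearest points. Fichtenberger and Rohde showed that this property can be $\epsilon$-tested with $O(\sqrt n\,k^2\psi_\delta/\epsilon^2)$ queries, where $\psi_\delta=2^{\Theta(\delta)}$ is the kissing number, and that $\Omega(\sqrt{n/(\epsilon k)})$ queries are necessary. We close this gap. For graphs of average degree at most $k$, we give a tester with one-sided error and query complexity
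\[
O\Big(\min\big\{\sqrt{n/\epsilon},\ \sqrt{n/k}\,/\epsilon\big\}+(k+\psi_\delta)/\epsilon\Big).
\]
The leading term is independent of the dimension and does not increase with $k$. We prove that it is optimal for large $n$, even for adaptive testers with two-sided error and points on a line. The tester extends to every bound $d\ge k$ on the average degree. For large $n$ and $\delta\ge C\log(1/\epsilon)$, its complexity is optimal in all of $n,k,d,\epsilon$ and $\delta$, up to a universal constant factor.
\end{abstract}

\section{Introduction}

Many methods in data analysis start by linking each point of a data set to the $k$ points closest to it. In constant dimension, the resulting $k$-nearest neighborhood ($k$-NN) graph can be computed in time $O(n\log n+kn)$ \cite{CK95}. For large or high-dimensional data it is usually built by heuristics (e.g., \cite{DCL11,Rub26}), and then one would like to check the output. Verifying even one adjacency list exactly requires looking at all $n$ points, so a sublinear check has to settle for a weaker guarantee.

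\emph{Property testing} \cite{RS96,GGR98} offers such a guarantee. Consider directed graphs whose vertices are points in $\setr^\delta$ and whose average out-degree is at most $d$, where $d\ge k$. A tester may query degrees, entries of adjacency lists and coordinates. It has to distinguish $k$-NN graphs from graphs that are \emph{$\epsilon$-far}, i.e., that need at least $\epsilon dn$ edge modifications to become $k$-NN graphs. This problem was introduced by Fichtenberger and Rohde \cite{FR18}. Their tester has one-sided error and makes $O(\sqrt n\,k^2\psi_\delta/\epsilon^2)$ queries, where $\psi_\delta=2^{\Theta(\delta)}$ is the kissing number. They also give a lower bound of $\Omega(\sqrt{n/(\epsilon k)})$. The two bounds differ by a factor of $k^{5/2}\epsilon^{-3/2}\psi_\delta$.

\paragraph{Main Results}
Let $\ks\le\psi_\delta$ be the \emph{strict kissing number}, the largest number of unit vectors in $\setr^\delta$ with pairwise distances greater than $1$. Put
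\[
\kappa:=\min\{k,\,d-k\},\qquad
\gamma:=\min\Big\{1,\ \frac1{\epsilon d}+\frac{\kappa}{(\epsilon d)^2}\Big\}.
\]

\begin{thm}\label{thm:upper}
For all $\delta\ge1$, $d\ge k\ge 1$ and $\epsilon\in(0,1]$, there is a one-sided error $\epsilon$-tester for being a $k$-NN graph, on graphs of size $n$ and average degree at most $d$, with query complexity
\[
O\left(\sqrt{\frac{\gamma n}{\epsilon}}+\frac k\epsilon+\min\Big\{n,\frac{k\ks}{\epsilon d}\Big\}\right).
\]
\end{thm}

All constants in this paper, including those hidden in asymptotic notation, are universal. The leading term is at most $\sqrt{n/\epsilon}$, and the dimension enters only through an additive term. For $d=k$ and constant $\epsilon$, the bound $O(\sqrt n\,k^2\psi_\delta)$ of \cite{FR18} becomes $O(\sqrt{n/k}+k+\psi_\delta)$. Our second result consists of matching lower bounds.

\begin{thm}\label{thm:lower}
There is a constant $C$ such that the following holds for $\epsilon\le k/(200d)$ and $n\ge Ck^4/\epsilon^3$. Every $\epsilon$-tester for being a $k$-NN graph, even an adaptive one with two-sided error, has query complexity
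\begin{itemize}
\item[(a)] $\Omega\big(\sqrt{n/(\epsilon(1+\epsilon d))}\big)$ for every $\delta\ge1$,
\item[(b)] $\Omega\big(\sqrt{\gamma n/\epsilon}\big)$ if $\delta\ge C\log(2\min\{k,1/\epsilon\})$,
\item[(c)] $\Omega\big(\min\{n,k\ks/(\epsilon d)\}\big)$ if $n\ge5k\ks$.
\end{itemize}
\end{thm}

The restriction on $\epsilon$ is necessary up to a constant factor, since no graph is $\epsilon$-far for $\epsilon>2k/d$. In the range of Theorem~\ref{thm:lower} we have $\gamma\ge1/k$ and hence $k/\epsilon\le\sqrt{\gamma n/\epsilon}$. So the two theorems combine as follows.

\begin{cor}\label{cor:tight}
Let $\epsilon\le k/(200d)$ and $n\ge Ck^4/\epsilon^3+5k\ks$. With one-sided or two-sided error, the query complexity of testing $k$-NN graphs is
\[
\Theta\left(\sqrt{\gamma n/\epsilon}+\min\{n,k\ks/(\epsilon d)\}\right)
\]
if $\delta\ge C\log(2\min\{k,1/\epsilon\})$. The same holds in every dimension if $\kappa=O(\epsilon d)$ or $\epsilon d=O(1)$, and in particular if $d=k$.
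\end{cor}

Thus neither of the previous bounds is tight in general. For example, for $d=k$ and $\epsilon=1/(200k)$ the leading term is $\Theta(\sqrt{nk})$, whereas the bounds of \cite{FR18} are $\Omega(\sqrt n)$ and $O(\sqrt n\,k^4\psi_\delta)$.

\paragraph{Related Work}
The closest work is \cite{FR18}, and we know of no later improvement of its bounds. From it we take the model, the search for a witness between two random samples, the pruning of vertices of high degree, and the idea of placing clusters on a kissing configuration to obtain a lower bound. The in-degree bound $k\ks$ for points in general position is proved by Bahad{\i}r and Ceyhan \cite{BC16}, following an idea of Cuzick and Edwards \cite{CE90}. Our tester uses a sequential test in the style of Wald \cite{Wal45}. Our main lower bound masks collisions on light objects by collisions on heavy ones, an idea from distribution testing \cite{BFRSW13,Val11}.

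Among other geometric graph properties, testing Euclidean minimum spanning trees is studied in \cite{CS08,BLN07}, and testing Euclidean spanners in \cite{HSS10}. Czumaj and Sohler \cite{CS20} estimate the cost of the $k$-NN graph of a metric space in sublinear time; there the input is a metric, and no graph has to be verified. Ch\'avez \cite{Cha26} certifies the recall of a search index from the exact neighbors of a sample of queries, which are computed by a pass over all points.

\section{Preliminaries}

Let $\delta,k,d,n$ be positive integers with $k\le d$ and $k<n$, and let $0<\epsilon\le1$.

\begin{dfn}[geometric graph]
A \emph{geometric graph} is a directed graph $G=(V,E)$ without loops or parallel edges in which every vertex has a position in $\setr^\delta$. Positions may coincide. We write $n=|V|$, $N(v)$ for the set of out-neighbors of $v$, $\deg(v)=|N(v)|$, and $\dist$ for the Euclidean distance. Throughout, $|E|\le dn$.
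\end{dfn}

\begin{dfn}[$k$-nearest neighborhood graph]
A set $K\subseteq V\setminus\{v\}$ of size $k$ is a \emph{nearest set} of $v$ if $\dist(v,w)\le\dist(v,u)$ for all $w\in K$ and $u\notin K\cup\{v\}$. The \emph{deficiency} $\defi(v)$ is the minimum of $|K\setminus N(v)|$ over all nearest sets $K$ of $v$. We call $G$ a \emph{$k$-NN graph} if all deficiencies are zero.
\end{dfn}

So ties may be broken in any way, and additional edges are allowed. The graph is \emph{$\epsilon$-far} if at least $\epsilon dn$ edge insertions and deletions are needed to make it a $k$-NN graph.

\begin{dfn}[$\epsilon$-tester]
An \emph{$\epsilon$-tester} is a randomized algorithm that knows the parameters and the vertex labels. With one query it obtains the degree, the position or the $i$-th out-neighbor of a vertex. It accepts every $k$-NN graph and rejects every $\epsilon$-far graph, each with probability at least $2/3$. It has \emph{one-sided error} if it never rejects a $k$-NN graph.
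\end{dfn}

\begin{dfn}[witness]
For $u\ne v$ let $\rk(v,u):=|\{w\in N(v):\dist(v,w)\le\dist(v,u)\}|$. We call $u$ a \emph{witness} of $v$ if $u\notin N(v)$ and $\rk(v,u)<k$.
\end{dfn}

A $k$-NN graph has no witnesses: if $N(v)$ contains a nearest set and $u\notin N(v)$, then all of this set is counted by $\rk(v,u)$.

\begin{lem}\label{lem:far}
If $G$ is $\epsilon$-far, then $\sum_v\defi(v)\ge\epsilon dn/2$. If $\sum_v\defi(v)\ge\epsilon dn$, then $G$ is $\epsilon$-far.
\end{lem}
\begin{proof}
Exactly $\sum_v\defi(v)$ insertions are necessary and sufficient. Should one require the repaired graph to have at most $dn$ edges, it suffices to delete at most as many edges outside the chosen nearest sets, because $k\le d$. So the lemma holds under either convention.
\end{proof}

The only geometric input to the upper bound is the following known fact. We include its short proof.

\begin{lem}[{cf.\ \cite[Lemma 4.2]{BC16}}]\label{lem:kiss}
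In a finite subset of $\setr^\delta$ whose pairwise distances are distinct, every point is among the $k$ nearest points of at most $k\ks$ others.
\end{lem}
\begin{proof}
Let the point be the origin, and let $Q$ be the set of points that have it among their $k$ nearest. Repeatedly pick the longest $v\in Q$ and remove it together with all $v'\in Q$ at an angle of at most $60^\circ$ from $v$. Each such $v'\neq v$ satisfies $\|v-v'\|^2\le\|v\|^2+\|v'\|^2-\|v\|\|v'\|<\|v\|^2$, so there are at most $k-1$ of them. The picked points have pairwise angles greater than $60^\circ$, so there are at most $\ks$ of them.
\end{proof}

We will also use that $\ks\ge2$ and $\ks\ge2^{\Omega(\delta)}$. For the latter, greedily choose vectors in $\{\pm\delta^{-1/2}\}^\delta$ with pairwise Hamming distance greater than $\delta/4$.

\begin{lem}\label{lem:witness}
There are sets $W(v)$ of witnesses of $v$, for $v\in V$, such that $|W(v)|=\defi(v)$, every $u\in W(v)$ satisfies $\rk(v,u)\le k-\defi(v)$, and every vertex lies in at most $k\ks$ of these sets.
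\end{lem}
\begin{proof}
Perturb the positions so that all distances become positive and distinct while all strict inequalities between distances are preserved. Let $W(v)$ consist of the $\defi(v)$ vertices outside $N(v)\cup\{v\}$ that are closest to $v$ after the perturbation. The $k$ vertices closest to $v$ after the perturbation form a nearest set in $G$. So they include at least $\defi(v)$ non-neighbors, and hence all of $W(v)$. Lemma~\ref{lem:kiss} gives the last assertion.

Now sort $V\setminus\{v\}$ by the original distance to $v$, breaking ties first in favor of $N(v)$ and then by the perturbed distance. The first $k$ vertices again form a nearest set. They include $W(v)$ and at most $k-\defi(v)$ neighbors. Every neighbor counted by $\rk(v,u)$ for $u\in W(v)$ precedes $u$. Hence $\rk(v,u)\le k-\defi(v)<k$.
\end{proof}

\section{Upper Bound}

As in \cite{FR18}, the tester draws two samples $S$ and $T$ and looks in $T$ for a witness of a vertex in $S$. We save queries in two ways. First, we count missing edges instead of incomplete vertices. A second moment argument then shows that $|S||T|\approx n/(\epsilon d)$ suffices, independently of the dimension. This already gives the leading term $\sqrt{n/\epsilon}$.

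Second, most adjacency lists in $S$ need not be read. Let $u$ be the vertex of $T$ closest to $v\in S$. Typically $\rk(v,u)\ge k$. If $T$ meets $W(v)$, however, then $\rk(v,u)\le k-\defi(v)$. A \emph{filter} tells these cases apart by sampling neighbors of $v$. At each step it reads the whole list with probability $1/\deg(v)$, which also controls its cost when the rank lies between the two values.

Put $\theta:=\epsilon d/4$. By Lemma~\ref{lem:far}, no graph is $\epsilon$-far if $\epsilon d>2k$, so we assume $\theta\le k/2$. Let
\[
t:=\left\lceil\sqrt{\frac{\gamma n}{\epsilon}}+\frac{k\ks}{\theta}\right\rceil,\qquad
s:=\left\lceil\frac{n}{\theta t}+\frac k\theta\right\rceil.
\]
Any known upper bound on $\ks$ may be used in its place, both here and in Theorem~\ref{thm:upper}.

\begin{algorithm}[ht]
\caption{One round of the tester}\label{alg}
draw sequences $S$ and $T$ of $s$ and $t$ independent uniformly random vertices\;
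query the degrees in $S$ and the positions of all distinct vertices in $S$ and $T$\;
\lIf{some $v\in S$ has $\deg(v)<k$}{reject}
\For{$v\in S$ with $D:=\deg(v)\le8k/\epsilon$ and $T\setminus\{v\}\ne\emptyset$}{
 $u\gets$ a vertex of $T\setminus\{v\}$ closest to $v$\;
 $b\gets\min\{k,D-k\}+\theta$, \quad $Z\gets0$\;
 \While{$Z<2b/\theta$}{
  with probability $1/D$, \emph{inspect} $v$: query all neighbors of $v$ and their positions, reject if $T$ contains a witness of $v$, and otherwise leave the while loop\;
  query a uniformly random $w\in N(v)$ and its position\;
  $Z\gets Z+\mathbf 1[\dist(v,w)\le\dist(v,u)]-(k-\theta/2)/D$\;
 }
}
accept\;
\end{algorithm}

\paragraph{Proof of Theorem~\ref{thm:upper}}
Algorithm~\ref{alg} rejects only if it has seen a witness or a vertex of degree less than $k$. So it never rejects a $k$-NN graph. Let $G$ be $\epsilon$-far, and define
\[
H:=\{(v,u):\ \defi(v)\ge\theta,\ \deg(v)\le8k/\epsilon,\ u\in W(v)\}.
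\]
We prove three claims below.

\begin{cla}\label{cla:hit}
With probability at least $1/7$, $S\times T$ contains a pair from $H$.
\end{cla}
\begin{cla}\label{cla:filter}
If the while loop is entered with $\rk(v,u)\le k-\theta$, then $v$ is inspected with probability at least $1/2$.
\end{cla}
\begin{cla}\label{cla:cost}
If fewer than $\theta n/k$ vertices have degree less than $k$, then the expected number of queries in the for loop is at most $B:=c(\sqrt{\gamma n/\epsilon}+k/\epsilon)$, where $c$ is a constant.
\end{cla}

The tester runs $40$ independent rounds and rejects if one of them rejects. A round is abandoned when its for loop exceeds $28B$ queries. Since $s\le n/(\theta t)+2k/\theta$ and $\gamma d\ge\min\{d,1/\epsilon\}\ge1$, we have
\begin{equation}\label{eq:s}
s\le s\gamma d\le4\sqrt{\gamma n/\epsilon}+8k/\epsilon .
\end{equation}
A round makes $O(s+\min\{n,t\}+B)$ queries, which is the claimed bound.

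If at least $\theta n/k$ vertices have degree less than $k$, then $S$ contains one with probability at least $1-1/e$, and the round rejects before the loop. Otherwise, suppose that $S\times T$ contains $(v,u')\in H$. The vertex $u$ chosen for $v$ satisfies $\rk(v,u)\le\rk(v,u')\le k-\theta$, and inspecting $v$ leads to rejection. By Claims~\ref{cla:hit} and~\ref{cla:filter}, a round without a query limit rejects with probability at least $1/14$. By Claim~\ref{cla:cost} and Markov's inequality, it exceeds the limit with probability at most $1/28$. So the tester accepts with probability at most $(27/28)^{40}<1/3$. \qed

\paragraph{Analysis of the Samples: Proof of Claim~\ref{cla:hit}}
By Lemma~\ref{lem:far}, $\sum_v\defi(v)\ge2\theta n$. Vertices of deficiency less than $\theta$ contribute at most $\theta n$. At most $\epsilon dn/(8k)$ vertices have degree above $8k/\epsilon$, and they contribute at most $\epsilon dn/8=\theta n/2$. Hence $|H|\ge\theta n/2$.

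Let $X$ count the pairs of indices whose entries in $S$ and $T$ form a pair of $H$. Then $\mu:=\E[X]\ge st\theta/(2n)$. A vertex is the first component of at most $k$ pairs of $H$, and by Lemma~\ref{lem:witness} the second component of at most $k\ks$. Two pairs of indices are disjoint, equal, or share only the index in $S$ or only the index in $T$. Accordingly,
\[
\E[X^2]\le\mu^2+\mu+\mu\,\frac{tk}{n}+\mu\,\frac{sk\ks}{n}
\le\mu^2\left(1+\frac{2n}{st\theta}+\frac{2k}{s\theta}+\frac{2k\ks}{t\theta}\right)\le7\mu^2 .
\]
By the Cauchy--Schwarz inequality, $\Pr[X>0]\ge\mu^2/\E[X^2]\ge1/7$. \qed

\paragraph{Analysis of the Filter: Proof of Claim~\ref{cla:filter}}
Consider the infinite random walk $Z$ without inspections. Its indicators are independent with mean at most $p:=(k-\theta)/D$. To bound the probability that it reaches $2b/\theta$, we may assume by monotone coupling that the mean equals $p$. An indicator $Y$ then has variance at most $\min\{p,1-p\}\le b/D$, and the increment of $Z$ is $Y-p-\theta/(2D)$.

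Let $\lambda:=\theta/(2b)\le1/2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E[e^{\lambda(Y-p)}]\le1+\lambda^2b/D\le e^{\lambda\theta/(2D)} .
\]
So $e^{\lambda Z}$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, $Z$ ever reaches $2b/\theta=1/\lambda$ with probability at most $1/e$. If it does not, then $v$ is inspected almost surely. \qed

\paragraph{Analysis of the Cost: Proof of Claim~\ref{cla:cost}}
Given the past, an iteration of the while loop makes at most $2D/D+2=4$ queries in expectation. So it suffices to count iterations. Their expected number for one vertex is always at most $D$. We distinguish three kinds of pairs $(v,u)$.

\emph{Case 1: $\rk(v,u)\ge k$.} The increments of $Z$ are at most $1$ and have mean at least $\theta/(2D)$. By Wald's identity, the expected number of iterations is at most $(2b/\theta+1)\cdot2D/\theta\le6bD/\theta^2$. We sum $bD$ over all vertices of degree $D\ge k$. By the hypothesis of the claim, the sum of $D-k$ over these vertices is at most $(d-k+\theta)n$. Moreover, $D\min\{k,D-k\}\le\min\{kD,2k(D-k)\}$. Therefore
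\[
\frac1n\sum bD\le\min\{kd,\,2k(d-k+\theta)\}+\theta d\le3d(\kappa+\theta).
\]
This case contributes at most $s\min\{d,18d(\kappa+\theta)/\theta^2\}=O(s\gamma d)$ iterations in expectation, which is bounded by \eqref{eq:s}.

\emph{Case 2: $\rk(v,u)<k$ and $u\in N(v)$.} Fewer than $k$ neighbors of $v$ have rank less than $k$. So for fixed $v$ this case has probability at most $\min\{1,kt/n\}$. Its expected contribution is at most
\[
sd\min\{1,kt/n\}\le\frac{nd}{\theta t}\cdot\frac{kt}{n}+\frac{2kd}{\theta}=\frac{12k}{\epsilon}.
\]

\emph{Case 3: $u$ is a witness of $v$.} Each such iteration ends the whole round with probability $1/D\ge\epsilon/(8k)$. So there are at most $8k/\epsilon$ of them in expectation, over all of $S$ together. \qed

\section{Lower Bound}

We construct a distribution $\mathcal D_-$ of $k$-NN graphs and a distribution $\mathcal D_+$ of $\epsilon$-far graphs. Their graphs consist of many small \emph{light} sites and few large \emph{heavy} sites. A light site reveals something about the distribution only if the tester samples it twice, in two particular parts. Unlike in the birthday argument of \cite{FR18}, the tester may see many such collisions. They are hidden among far more collisions in heavy sites, and telling one kind from the other takes many queries to an adjacency list.

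Throughout this section $\epsilon\le k/(200d)$. Let
\[
j:=\lceil100\epsilon d\rceil,\qquad R:=\lceil k/j\rceil .
\]
Then $1\le j\le(k+1)/2$, $k\le Rj<2k$ and $R\le\min\{k,1/\epsilon\}$. The construction has two variants. The \emph{line variant} works in every dimension. The \emph{star variant} requires $\kappa\ge j$, $\delta\ge2$ and $\psi^*_{\delta-1}\ge R$. Let $e_1,e_2,\dots$ be the standard basis. For the star variant, fix unit vectors $y_1,\dots,y_R$ orthogonal to $e_1$ and a number $\eta\in(0,1]$ such that the pairwise distances of these vectors exceed $\sqrt{1+\eta^2}$. For the line variant let $\eta:=1$. The integers $M$ and $h$ are chosen later, and $\Lambda:=100M^2/\eta$.

Each graph contains a \emph{pool} of at least $d+1$ coincident vertices, numbered from $0$ and far from everything else. Each pool vertex points to the first $k$ other pool vertices.

\begin{dfn}[gadget]
A \emph{gadget} with index $a\in[M]$ and signs $\sigma_1,\dots,\sigma_R\in\{\pm1\}$ consists of $k+1$ \emph{anchors} at a point $o_a$ and of $R$ \emph{levels} of $j$ coincident vertices each.
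\begin{itemize}
\item Line variant: $o_a=10ae_1$, and level $\ell$ lies at $o_a+\sigma_\ell4^{\ell-R}e_1$. Its \emph{support} consists of the anchors and the levels $1,\dots,\ell-1$.
\item Star variant: $o_a=10ae_2$, and level $\ell$ lies at $o_a+y_\ell+\sigma_\ell\eta e_1$. Its \emph{support} consists of the anchors.
\end{itemize}
The anchors point to each other. A vertex of a level points to the $k$ closest other vertices within that level and its support. Ties are broken and lists are ordered by a fixed numbering of the vertices.
\end{dfn}

These lists are nearest sets. In the line variant, the support of level $\ell$ is within distance $\frac54\cdot4^{\ell-R}$ of it, and higher levels are at distance at least $3\cdot4^{\ell-R}$. In the star variant, the anchors are closer than the other levels by the choice of $\eta$. Vertices outside the gadget will be at distance more than $7$.

\begin{dfn}[cluster]
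A \emph{cluster} has a sign $\tau\in\{\pm1\}$ and an array with cells $0,\dots,d$. The cells have the types \emph{own}, \emph{near} and \emph{far}, arranged uniformly at random with the following multiplicities.
\begin{center}
\begin{tabular}{l|ccc}
& own & near & far\\\hline
light cluster & $k+1-j$ & $j$ & $d-k$\\
heavy cluster, line variant & $k+1$ & $0$ & $d-k$\\
heavy cluster, star variant & $k+1$ & $j$ & $d-k-j$
\end{tabular}
\end{center}
Each own cell holds a new vertex at position $\tau\Lambda e_1$. These are the vertices of the cluster. The near cells hold $j$ \emph{targets}, specified below, in uniformly random order. A far cell $x$ holds pool vertex $x$. The adjacency list of a cluster vertex is the array with that vertex's cell deleted.
\end{dfn}

\begin{dfn}[site]
Let $\omega\in\{\pm1\}$. A \emph{heavy site} consists of $M$ heavy clusters and of gadgets with indices $1,\dots,M$. All signs are independent and uniform.

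A \emph{light site} consists of one light cluster and one gadget. The gadget has a uniformly random index, independent uniform signs, and a uniformly random level $L$, called the \emph{top}. The sign of the cluster is $\tau:=\omega\sigma_L$. Every vertex of the gadget outside the top and its support is moved to $o_a$ and points to $k$ fixed anchors instead.

In the line variant, the targets of a light cluster are the $j$ vertices closest to it in the support of the top, with ties broken by the fixed numbering. In the star variant, every site also has a \emph{hub} of $k+1$ vertices at the origin that point to each other, and the targets of its clusters are the first $j$ hub vertices.
\end{dfn}

Let $g:=\lceil3\epsilon dn/(kj)\rceil$. To draw a graph from $\mathcal D_\omega$, fix $g+h$ locations sufficiently far apart. Translate independent light sites to a uniformly random set of $g$ of them, and independent heavy sites to the others. The remaining vertices form the pool. Every degree is $k$ or $d$.

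\begin{lem}\label{lem:valid}
All graphs in $\mathcal D_-$ are $k$-NN graphs, and all graphs in $\mathcal D_+$ are $\epsilon$-far.
\end{lem}
\begin{proof}
Pool vertices, anchors, moved vertices, hub vertices and vertices of heavy clusters have $k$ neighbors at distance zero. The lists of the remaining levels are still nearest sets, because moved vertices coincide with the $k+1$ anchors. It remains to consider a vertex $v$ of a light cluster. It has $k-j$ neighbors at distance zero.

In the line variant, the gadget lies strictly between $-\Lambda e_1$ and $\Lambda e_1$, and the top is its extreme point in direction $\sigma_Le_1$. In the star variant, the hub is at distance $\Lambda$ from $v$ and the anchors are farther away. The squared distance from $v$ to the top is
\[
\Lambda^2-200\,\omega M^2+\eta^2+\|o_a+y_L\|^2,\qquad\text{where }\ \eta^2+\|o_a+y_L\|^2\le122M^2 .
\]
So in both variants the following holds. If $\omega=-1$, then the other cluster vertices and the targets form a nearest set of $v$. If $\omega=+1$, then the top is strictly closer to $v$ than all other vertices outside the cluster, so $\defi(v)=j$. In that case the deficiencies sum to $g(k+1-j)j>\epsilon dn$, and Lemma~\ref{lem:far} applies.
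\end{proof}

The next lemma bounds what can be learned from the arrays. Its proof is a standard argument with the Hellinger affinity.

\begin{lem}\label{lem:probe}
Let $(n_1,n_2,n_3)$ and $(n'_1,n'_2,n'_3)$ be triples of nonnegative integers with sum $d$, and let
\[
\chi\ge1+\sum_{i=1}^3\frac{(n_i-n_i')^2}{\max\{n_i,n_i'\}},\qquad\text{where }0/0:=0 .
\]
An algorithm adaptively probes distinct cells in finitely many independent arrays of length $d$, and then accepts or rejects. In the first experiment, each array is a uniformly random arrangement with $n_i$ cells of type $i$. In the second, the arrays in a fixed set $J$ have $n_i'$ cells of type $i$ instead. Let $\mu$ be the expected number of probes to $J$ in the first experiment. Then the acceptance probabilities differ by at most $15(\chi\mu/d)^{1/3}$.
\end{lem}
\begin{proof}
Let $x:=\chi\mu/d$. We may assume $0<x<1$. Call an array in $J$ \emph{worn} if, for some $i$, more than $n_i/2$ of its cells of type $i$ have been seen. Interrupt the algorithm when an array becomes worn, or when it is about to exceed $\mu x^{-1/3}$ probes to $J$.

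In an array that is not worn, at most $d/2$ cells have been seen. So in the first experiment a probe to it returns type $i$ with probability at most $2n_i/d$. The expected number of cells of type $i$ seen in $J$ up to the interruption is thus at most $2n_i\mu/d$. By Markov's inequality, the first experiment is interrupted with probability at most $12\mu/d+x^{1/3}\le13x^{1/3}$.

The \emph{affinity} of two distributions is $A(P,Q):=\sum_z\sqrt{P(z)Q(z)}$. Their total variation distance is at most $\sqrt{2(1-A(P,Q))}$. Consider a history that is possible in both experiments, followed by a probe to an array in $J$ that is not worn. Suppose that $a_i$ cells of type $i$ have been seen in it, and let $a:=\sum_ia_i$. The two distributions of the answer satisfy
\[
1-A=\frac{\sum_i\big(\sqrt{n_i-a_i}-\sqrt{n_i'-a_i}\big)^2}{2(d-a)}
\le\frac1d\sum_i\frac{(n_i-n_i')^2}{\max\{n_i,n_i'\}-a_i}\le\frac{2\chi}d .
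\]
For a probe outside $J$ we have $A=1$. Fix the coins of the algorithm. By induction over its decision tree, a subtree with at most $z$ probes to $J$ on every path has transcript affinity at least $1-2\chi z/d$. So the transcripts of the interrupted algorithm have affinity at least $1-2x^{2/3}$ and total variation distance at most $2x^{1/3}$.

For either output, the probability in the first experiment therefore exceeds that in the second by at most $13x^{1/3}+2x^{1/3}$.
\end{proof}

We apply the lemma to the $d$ cells of a cluster that remain when one own cell is known. The triple $(n_i)$ comes from a heavy cluster, and $(n_i')=(k-j,j,d-k)$ from a light one. The sum is $j^2/k+j$ in the line variant and $j^2/k+j^2/(d-k)$ in the star variant. So we may take
\begin{equation}\label{eq:chi}
\chi:=3j\quad\text{(line variant)},\qquad\chi:=1+2j^2/\kappa\quad\text{(star variant)}.
\end{equation}
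In both cases $1\le\chi\le3k$.

\begin{lem}\label{lem:main}
Let $n\ge Ck^4/\epsilon^3$ for a sufficiently large constant $C$. For each variant whose requirements are met, every tester with two-sided error needs $\Omega(\sqrt{n/(\chi\epsilon)})$ queries.
\end{lem}
\begin{proof}
Consider a tester that makes at most $q:=\lfloor c_0\sqrt{n/(\chi\epsilon)}\rfloor$ queries. We first choose the constant $c_0\le1$ small and then $C$ large. We write $o(1)$ for quantities that tend to zero as $C\to\infty$ for fixed $c_0$, uniformly in all other parameters. Put
\[
p:=4q/n,\qquad M:=\lfloor1/(kp)\rfloor,\qquad h:=\lfloor q/7\rfloor .
\]
Then $q\le\sqrt{n/\epsilon}$, $1/q=o(1)$, $kp=o(1)$ and $1/2\le kpM\le1$. Also, $g\le4\epsilon dn/(kj)\le n/(25k)$. All light sites have the same size, at most $6k$. All heavy sites have the same size, at most $7kM\le7/p$. So the pool has at least $n/2\ge d+1$ vertices, as required.

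\emph{Step 1: Seeds.} We run the tester on a graph from $\mathcal D_\omega$ with uniformly random vertex labels, which we generate as follows. Make each vertex a \emph{seed} independently with probability $p$. List the seeds in random order, followed by the other vertices in random order. This list is a uniformly random permutation. When the tester queries an unused label, give that label to the first unlabeled vertex of the list. When an answer is an unlabeled vertex, give it a uniformly random unused label. By symmetry, this simulates a uniformly random labeling.

A query labels at most two vertices. Hence, if there are more than $2q$ seeds, the simulation uses only the part of the graph that is reachable from the seeds along directed edges.

\emph{Step 2: Conditioning.} Call a light site \emph{crowded} if it has at least three seeds. Call it \emph{critical} if it has exactly two seeds, one in the cluster and one in the top. Call a heavy site a \emph{decoy} if it has exactly two seeds, one in a cluster and one in a level of a gadget. Let $J$ be the set of locations of critical sites, and $I\supseteq J$ the set of locations of critical sites and decoys. Put $m:=|J|$ and $r:=|I|-m$.

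Consider a site in $I$. Let $\tau$ be the sign of the seeded cluster and $\sigma$ the sign of the seeded level. The \emph{shape} of the site consists of the cell of the cluster seed, the index of the seeded gadget, the number of the seeded level, the number of the seed within that level, and the signs of the levels in its support. For a critical site as well as for a decoy, the first four items are uniform and independent, and given them the signs in the support are uniform and independent. This holds because none of these data affects the probability of the required pattern of seeds. So shapes have the same distribution in both cases.

Let $\mathcal F$ consist of the following information:
\begin{itemize}
\item the set $I$, the number $m$, the shapes of the sites in $I$, and the seeds in the pool;
\item for each site outside $I$, whether it is heavy, light and crowded, or light and not crowded;
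\item for each site outside $I$ that is not crowded, its seeds and the positions and adjacency lists of its vertices that are reachable from them.
\end{itemize}
The distribution of $\mathcal F$ does not depend on $\omega$. Indeed, a light site that is neither crowded nor critical has no seed in its cluster or no seed in its top. No edge enters either part from outside, so one of the two is unreachable. The sign $\tau$ affects only the positions and lists of the cluster, and $\sigma_L$ only those of the top. Either sign alone is uniform and independent of the remaining randomness.

Given $\mathcal F$, the set $J$ is a uniformly random $m$-subset of $I$, because the light locations are uniformly random and shapes are identically distributed. Given also $J$, the sites in $I$ are independent. The pair $(\sigma,\tau)$ is uniform for a decoy, and uniform subject to $\sigma\tau=\omega$ for a critical site. Independently of the signs, the other $d$ cells of the seeded cluster are arranged uniformly, with heavy multiplicities for a decoy and light multiplicities for a critical site.

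\emph{Step 3: Typical outcomes.} Let $\alpha:=4^{-10}$. Call $\mathcal F$ \emph{good} if no site is crowded, there are more than $2q$ seeds, and
\[
r\ge\alpha q,\qquad m\le6400\,\epsilon dq^2/n .
\]
A crowded site exists with probability at most $g(6kp)^3=O(k^2q^3/n^2)=O(C^{-1/2})$. A heavy site is a decoy with probability at least $(kMp)^2(1-p)^{7/p}\ge4^{-8}$, so $\E[r]\ge2\alpha q$. The expected number of seeds is $4q$. By Chernoff bounds, the conditions on $r$ and on the seeds fail with probability $o(1)$. Finally, $\E[m]\le gkjp^2\le64\epsilon dq^2/n$. By Markov's inequality, $\mathcal F$ is good with probability at least $0.99-o(1)$.

\emph{Step 4: Replacing the arrays.} Fix a good $\mathcal F$. Given the signs $(\sigma_i,\tau_i)_{i\in I}$, the simulation of Step 1 can be carried out without knowing $J$ or $\omega$, using at most $q$ probes to the cell types of the seeded clusters in $I$. To see this, note that the shape and the signs determine all reachable vertices of the site outside the cluster, with their positions and lists. They also determine the position of the cluster and its targets, if it has any. A neighbor query at a cluster vertex needs the type of one cell. If a new near cell is found, we fill it with a uniformly random unused target.

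Let the \emph{hybrid experiment} for $\omega$ be this simulation with the signs distributed as before, but with heavy multiplicities for all arrays in $I$. Condition on the signs, and let $I_\omega:=\{i\in I:\sigma_i\tau_i=\omega\}$. With probability $1-o(1)$ we have $|I_\omega|\ge r/4\ge\alpha q/4$. Given the signs, $J$ is a uniformly random $m$-subset of $I_\omega$, and in the hybrid experiment the probes are independent of $J$. So the expected number of probes to $J$, averaged over $J$, is at most $qm/|I_\omega|\le4m/\alpha$. Apply Lemma~\ref{lem:probe} for each $J$ and use the concavity of the cube root. The acceptance probabilities of the real and the hybrid experiment differ by at most
\[
15\left(\frac{4\chi m}{\alpha d}\right)^{1/3}+o(1)=O\big((\chi\epsilon q^2/n)^{1/3}\big)+o(1)=O(c_0^{2/3})+o(1).
\]

\emph{Step 5: Comparing the signs.} The two hybrid experiments differ only in the distribution of the signs. Let $Y$ be binomial with parameters $r$ and $1/2$. The number of $i\in I$ with $\sigma_i\tau_i=+1$ is distributed as $Y+m$ if $\omega=+1$, and as $Y$ if $\omega=-1$. Given this number, the signs are uniform in both cases. The total variation distance between $Y$ and $Y+1$ equals $\max_z\Pr[Y=z]\le1/\sqrt r$. So the two hybrid experiments have distance at most
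\[
m/\sqrt r=O(\epsilon dq^{3/2}/n)=O(k\epsilon^{-3/4}n^{-1/4})=O(C^{-1/4}).
\]

Altogether, the acceptance probabilities on $\mathcal D_-$ and $\mathcal D_+$ differ by at most $0.01+O(c_0^{2/3})+o(1)<1/3$. By Lemma~\ref{lem:valid}, this is impossible for a tester.
\end{proof}

It remains to show that the term depending on the dimension is necessary. The construction adapts the kissing configuration of \cite{FR18}.

\begin{lem}\label{lem:dim}
If $n\ge5k\ks$, then every tester with two-sided error needs $\Omega(\min\{n,k\ks/(\epsilon d)\})$ queries.
\end{lem}
\begin{proof}
Take $\ks$ points on a unit sphere with pairwise distances greater than $1$, and put $k+1-j$ vertices on each. Call this a \emph{flower}. Its size $F$ satisfies $k+1\le F$ and $k\ks/2\le F\le k\ks$. Place $f:=\lfloor\epsilon dn/(jF)\rfloor+1$ flowers far apart, and let each of their vertices point to a nearest set. This uses $fF\le n/100+n/5$ vertices. The other vertices coincide at a distant point and point to $k$ vertices among a fixed $k+1$ of them. The result $G_0$ is a $k$-NN graph. At least $n/2$ of the distant vertices have no incoming edge.

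Obtain $G_1$ by moving a uniformly random set of $fj$ of these vertices to the centers of the flowers, $j$ to each, without changing any adjacency list. Every flower vertex now has deficiency $j$. Since $fFj>\epsilon dn$, the graph $G_1$ is $\epsilon$-far.

For fixed coins, a tester behaves identically on $G_0$ and $G_1$ unless its run on $G_0$ queries the position of a moved vertex. With $q$ queries, this has probability at most
\[
\frac{2qfj}{n}\le2q\left(\frac{\epsilon d}{F}+\frac{100\epsilon d+1}{n}\right)\le2q\left(\frac{22\epsilon d}{k\ks}+\frac1n\right).
\]
This probability must be at least $1/3$.
\end{proof}

In \cite{FR18}, a lower bound of $k\psi_\delta/6$ is stated without a restriction on $\epsilon$ or $n$. By Theorem~\ref{thm:upper}, it cannot hold for all parameter values. Lemma~\ref{lem:dim} recovers the order $k\ks$ for $\epsilon=O(1/d)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
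Part (a) is the line variant of Lemma~\ref{lem:main}, since $3j=O(1+\epsilon d)$. Part (c) is Lemma~\ref{lem:dim}. For part (b), suppose first that $\epsilon d\le1$ or $\kappa<j$. Then $\gamma=O(1/(1+\epsilon d))$, and (a) suffices. Otherwise $\epsilon d\le j\le\min\{\kappa,101\epsilon d\}$. The assumption on $\delta$ gives $\delta\geq 2$ and $\psi^*_{\delta-1}\ge\min\{k,1/\epsilon\}\ge R$, so the star variant applies. By \eqref{eq:chi}, $1/\chi=\Omega(\min\{1,\kappa/(\epsilon d)^2\})=\Omega(\gamma)$.
\end{proof}

\section{Conclusion}

For large $n$, we have determined the query complexity of testing $k$-NN graphs up to a constant factor: in every dimension if $d=k$, and for every $d$ if the dimension is at least logarithmic in $\min\{k,1/\epsilon\}$. In these cases, two-sided error does not help, and the dimension contributes only an additive term.

One range remains open for large $n$. If the dimension is smaller and $1\ll\epsilon d\ll\kappa$, then the leading term of Theorem~\ref{thm:upper} and the bound of Theorem~\ref{thm:lower}(a) differ by a factor of at most $O(\min\{k^{1/4},\epsilon^{-1/2}\})$. We also do not know whether the term $k/\epsilon$ is necessary for small $n$. Finally, our results concern queries only. We have not evaluated the tester experimentally, and it would be useful to know how much running time the filter saves on the indices considered in \cite{FR18}.

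\end{document}
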